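# Heavy-Tailed Noise for Correlated Data: Bayesian Differential Privacy up to the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian differential privacy (BDP) protects a record against inferences drawn from correlated records. Lange, Guerra-Balboa, Parra-Arnau and Strufe obtain BDP by recalibrating the Laplace mechanism. Their error grows linearly with the number $m$ of correlated records in general, but does not depend on $m$ for Markov chains. We ask when an error independent of $m$ remains possible if the chain branches, and whether recalibration is the right way to reach it.

Consider Markov trees with branching number $d$ and transition ratio $\gamma$, and let $\tau=(\gamma-1)/(\gamma+1)$. At small privacy levels, every calibration of the Laplace mechanism has error polynomial in $m$ once $d\tau>1$. We prove that the true threshold lies elsewhere: all queries of bounded sensitivity can be answered under pure BDP with error independent of $m$ if and only if $d\tau^2<1$, the Kesten–Stigum condition. Noise with polynomial tails achieves this. Outside the two critical cases, we determine the minimax error over all mechanisms up to constants, jointly in $m$, the privacy level and the confidence level.

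## 1. Introduction

Differential privacy (DP) [6] limits the effect of one record on a released answer. When records are correlated, an adversary can also learn about a record through its relatives. Bayesian differential privacy [17] accounts for this, whichever subset of the database the adversary already knows.

Lange et al. [11] study the accuracy that BDP permits. They show that an $\varepsilon$-DP mechanism is $m\varepsilon$-BDP when the data consists of independent groups of at most $m$ records. For a stationary Markov chain whose transition probabilities differ by a factor of at most $\gamma$, they obtain $(\varepsilon+4\ln\gamma)$-BDP regardless of its length. In both cases they build mechanisms by rescaling Laplace noise.

Between these two models lie chains that branch, as when a trait passes from a parent to several children. The influence of a record then decays with distance, while the number of its relatives grows. *How strong can the correlation be before the error must grow with $m$? And is anything lost by using Laplace noise?*

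We answer both questions. Suppose that each record has at most $d$ children, and put

$$\tau=\frac{\gamma-1}{\gamma+1},\qquad \theta=\log_d(d\tau),\qquad L=\ln\frac1\beta .$$

Table 1 shows the error at failure probability $\beta$. In the middle row, the optimal mechanism improves on every Laplace mechanism by a factor polynomial in $m$.

| Correlation | Best Laplace mechanism | Best mechanism |
|---|---|---|
| $d\tau<1$ | $L/\varepsilon$ | $L/\varepsilon$ |
| $d\tau^2<1<d\tau$ | $m^\theta L/\varepsilon$ | $(L^{1-\theta}/\varepsilon)^{1/(1-2\theta)}$ |
| $d\tau^2>1$ | $m^\theta L/\varepsilon$ | $m^\theta L/\varepsilon$ |

*Table 1. Worst-case error under $\varepsilon$-BDP for small $\varepsilon$ and large $m$, up to constants depending on $d$ and $\gamma$.*

The gap comes from the tails of the noise. An extreme output of the Laplace mechanism shifts the adversary's belief about all records in the same direction. The roughly $d^r$ relatives at distance $r$ from the target then contribute in proportion to $(d\tau)^r$. If the noise has polynomial tails, an extreme output is mostly attributed to the noise. The same relatives then contribute only $(\tau\sqrt d)^r$, up to a factor of order $\sqrt r$.

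Our contributions are the following:

- We bound the BDP leakage of a mechanism by the information that one output can carry about a group of records. We call this the *information bound* (Theorem 4.6).
- We show that Pareto noise gives pure BDP with error independent of $m$ whenever $d\tau^2<1$ (Corollary 4.10). This holds for every finite state space, every query of bounded sensitivity, and adaptive sequences of queries. The mechanism needs to know only $d$ and $\gamma$.
- We prove lower bounds for arbitrary mechanisms. They show that the condition $d\tau^2<1$ is necessary and that the rates in Table 1 are optimal (Theorem 6.1).

Sections 2 and 3 cover earlier work and definitions. Section 4 introduces the model and proves the upper bounds, and Section 5 proves the lower bounds. Section 6 combines them and compares the result with existing methods. Section 7 concludes.

## 2. Related Work

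BDP is an instance of the Pufferfish framework [9]. The standard mechanisms in this framework calibrate Laplace noise. They include the Wasserstein and Markov quilt mechanisms [16], later refinements [5, 18], and the mechanisms of [11, 17]. Bai et al. [1] translate general DP mechanisms into composable Pufferfish mechanisms by rescaling the DP parameter.

The closest work is by Ghosh and Kleinberg [8]. They show that, for positively affiliated binary data, a count with Laplace noise has the largest leakage among all mechanisms with the same DP parameter. They also prove a linear leakage bound under a Dobrushin-type condition, and they exhibit a phase transition in the leakage for the Ising model on a tree. The failure of Laplace noise on strongly correlated trees is thus their observation. Propositions 4.4 and 6.2 put it in the quantitative form we need as a baseline. Their results concern the worst mechanism with a given DP parameter, whereas ours concern the best mechanism with a given accuracy.

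The condition $d\tau^2=1$ originates with Kesten and Stigum [10]. For the symmetric binary model, it is the threshold for reconstructing the root from distant descendants [4, 7]. Non-reconstruction is an average-case property, while BDP must hold for every output and all side information.

Several of our tools are borrowed. Shriver [15], extending Marton [13], proved concentration of Lipschitz functions on trees up to the same threshold, and Lemma 4.3 is a weighted form of his inequality. Concentration of the root's conditional law given a distant level was used by Martinelli, Sinclair and Weitz [12] to study Glauber dynamics. Polynomial tails were used with smooth sensitivity by Nissim, Raskhodnikova and Smith [14]. Using the randomness of the data for protection is the idea of noiseless privacy [2].

To our knowledge, no earlier work shows that the shape of the noise moves the privacy phase transition, or determines the optimal BDP error on trees.

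## 3. Background

Table 2 collects the notation. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$ and $\gamma$. The constants $C,C_0,c_0,c_1,\varepsilon_0$ also depend only on $d$ and $\gamma$. Throughout, $0<\beta\le1/4$, so $L>1$.

| Notation | Description |
|---|---|
| $\mathcal S$ | Finite state space of a record |
| $X=(X_1,\dots,X_n)\sim\pi$ | Random database |
| $Y$ | Output of the mechanism $\mathcal M$ |
| $m$ | Maximum number of records in one tree |
| $d\ge2$, $\gamma>1$ | Branching number and transition ratio |
| $\tau,\ \theta,\ L$ | $(\gamma-1)/(\gamma+1)$, $\ \log_d(d\tau)$, $\ \ln(1/\beta)$ |
| $\kappa$ | $(1-\tau\sqrt d)^{-1}$, defined when $\theta<1/2$ |

*Table 2. Notation. The case $d\tau=1$ is $\theta=0$, and the case $d\tau^2=1$ is $\theta=1/2$.*

### 3.1. Differential Privacy and Accuracy

A mechanism is *$t$-DP* if changing one record changes the probability of each output event by a factor of at most $e^t$. In this paper a *query* is a function $f:\mathcal S^n\to\mathbb R$ that changes by at most $1$ when one record changes. Other sensitivities follow by scaling.

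**Definition 3.1 (Accuracy).** A mechanism $\mathcal M$ is *$(\alpha,\beta)$-accurate* for $f$ if $\Pr[|\mathcal M(x)-f(x)|\ge\alpha]\le\beta$ for every $x\in\mathcal S^n$.

Adding Laplace noise of scale $1/t$ is $t$-DP, and its smallest valid $\alpha$ is $L/t$.

### 3.2. Bayesian Differential Privacy

**Definition 3.2 (BDP [17]).** The leakage of $\mathcal M$ under $\pi$ is

$$\mathrm{BDPL}(\mathcal M)=\sup\ \ln\frac{\Pr[Y\in E\mid X_K=x_K,\,X_i=a]}{\Pr[Y\in E\mid X_K=x_K,\,X_i=a']}.$$

The supremum is over targets $i$, sets $K\subseteq[n]\setminus\{i\}$, events $E$, and values $x_K,a,a'$ for which both conditions have positive probability. The mechanism is *$\varepsilon$-BDP* if $\mathrm{BDPL}(\mathcal M)\le\varepsilon$.

## 4. Markov Tree Correlation Model

**Definition 4.1 (Tree Model).** A *tree model* is a distribution

$$\pi(x)\propto\prod_{v}w_v(x_v)\prod_{uv}A_{uv}(x_u,x_v),$$

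where $uv$ ranges over the edges of a forest on $[n]$ of maximum degree at most $d+1$. Each $w_v$ is nonnegative and not identically zero. Each $A_{uv}$ is positive and satisfies $\max A_{uv}\le\gamma\min A_{uv}$. We write $\mathcal T_m$ for the class of tree models, with any $n$ and $\mathcal S$, whose trees have at most $m$ vertices each.

This includes all Markov chains indexed by such trees whose transition matrices have ratio at most $\gamma$. Neither stationarity nor homogeneity is required. The support of a tree model is a product set. The class is closed under fixing the values of records and under reweighting a single record, since both operations change only the $w_v$.

**Lemma 4.2.** *Let $A$ be a positive matrix with $\max A\le\gamma\min A$, and let $w\ge0$ be nonzero. The distributions proportional to $A(a,\cdot)w(\cdot)$ and $A(a',\cdot)w(\cdot)$ are within total variation distance $\tau$.*

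*Proof.* Fix $E\subseteq\mathcal S$ and let $s=w(E)/w(E^c)$. We may assume $0<s<\infty$. Under both distributions the odds of $E$ lie in $[s/\gamma,\gamma s]$. Hence the two probabilities differ by at most

$$\frac{\gamma s}{1+\gamma s}-\frac{s}{\gamma+s}=\frac{\gamma^2-1}{\gamma^2+1+\gamma(s+1/s)}\le\tau.\qquad\square$$

Root each tree anywhere. A tree model can be sampled from the roots downwards. If the parent $u$ of $v$ has value $a$, then $X_v$ has law proportional to $A_{uv}(a,\cdot)\tilde w_v(\cdot)$, where $\tilde w_v(x)$ is the total weight of the subtree of $v$ with $X_v=x$. Coupling edge by edge with Lemma 4.2 gives the following property.

**(P)** For two values of $X_v$, the conditional laws of the subtree of $v$ can be coupled so that each descendant $u$ disagrees with probability at most $\tau^{\operatorname{dist}(u,v)}$.

**Lemma 4.3 (Concentration, cf. [15]).** *Let $\mu$ be a rooted tree model. Let $F$ be a function on its support that changes by at most $c_v$ when record $v$ changes. Put $b_v=\sum_u\tau^{\operatorname{dist}(u,v)}c_u$, where $u$ ranges over the subtree of $v$. Then for all real $\lambda$,*

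$$\ln \mathbb E_\mu e^{\lambda(F-\mathbb E_\mu F)}\le\lambda^2\|b\|_2^2/8. \tag{1}$$

*If $\theta<1/2$, then $\operatorname{Var}_\mu F\le\kappa^2\|c\|_2^2/4$, and every $\nu\ll\mu$ satisfies*

$$|\mathbb E_\nu F-\mathbb E_\mu F|\le\kappa\|c\|_2\sqrt{\mathrm{KL}(\nu\|\mu)/2}. \tag{2}$$

*Proof.* Reveal the records with parents before children. Given the past, the value of $X_v$ affects only the subtree of $v$. By (P), the martingale increment of $F$ at $v$ lies in an interval of length $b_v$. Hoeffding's lemma gives (1).

For the second part, root each tree at a leaf, so that every vertex has at most $d$ children. Let $(Bc)_v$ be the sum of $c$ over the children of $v$. Cauchy–Schwarz gives $\|Bc\|_2\le\sqrt d\,\|c\|_2$. Since $b=\sum_{j\ge0}\tau^jB^jc$, we have $\|b\|_2\le\kappa\|c\|_2$. Letting $\lambda\to0$ in (1) bounds the variance. The variational formula for relative entropy gives

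$$\lambda(\mathbb E_\nu F-\mathbb E_\mu F)\le \mathrm{KL}(\nu\|\mu)+\lambda^2\kappa^2\|c\|_2^2/8,$$

and optimizing over $\lambda$ gives (2). $\square$

### 4.1. Relationship between DP and BDP

We first record what the DP parameter alone guarantees. The proof is Birkhoff's contraction argument [3], applied along each edge.

**Proposition 4.4.** *Under a tree model, every $t$-DP mechanism has $\mathrm{BDPL}\le t\max_i\sum_v\tau^{\operatorname{dist}(i,v)}$, where $v$ ranges over the tree of $i$. On $\mathcal T_m$, this is $\lesssim t$ if $\theta<0$ and $\lesssim tm^\theta$ if $\theta>0$.*

*Proof.* Call a positive function *$t$-smooth* if changing one record changes its logarithm by at most $t$. The function $G(x)=\Pr[\mathcal M(x)\in E]$ is $t$-smooth unless it vanishes identically. Averaging some coordinates against a fixed law preserves smoothness. After conditioning on $x_K$ and averaging over the other trees, it therefore suffices to prove the following for one tree rooted at $i$: if $G$ is $t$-smooth, then $a\mapsto\ln\mathbb E[G\mid X_i=a]$ has oscillation at most $t\sum_v\tau^{\operatorname{dist}(i,v)}$.

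We use induction on the size of the tree. Replacing $a$ by $a'$ in the argument of $G$ costs at most $t$. Next, switch the laws of the child subtrees from those given $a$ to those given $a'$, one at a time. For a child $j$, let $G_j$ be the average of $G$ over the other subtrees, and put $U(x)=\mathbb E[G_j\mid X_j=x]$. By induction, $\ln U$ has oscillation at most $t\sum_v\tau^{\operatorname{dist}(j,v)}$, summed over the subtree of $j$.

Let $P$ be the transition matrix from $i$ to $j$. The function

$$s\mapsto\ln\sum_xP(a,x)U(x)^s-\ln\sum_xP(a',x)U(x)^s$$

vanishes at $0$, and its value at $1$ is the cost of the switch. Its derivative is the difference between the means of $\ln U$ under two laws of the form in Lemma 4.2. So the cost is at most $\tau$ times the oscillation of $\ln U$. Summing over $j$ completes the induction.

At most $\frac32d^r$ vertices lie at distance $r$ from $i$, which settles the case $\theta<0$. For $\theta>0$, let $R=\lceil\log_dm\rceil$. The sum is then at most $\frac32\sum_{r\le R}(d\tau)^r+m\tau^R\lesssim m^\theta$. $\square$

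### 4.2. Relationship between Information Gain and BDP

To do better, we need a property of a mechanism that its DP parameter does not capture.

**Definition 4.5 (Information Gain).** Let $\mathcal M$ have positive output densities $p(y\mid x)$. For a prior $\mu$, let $\mu^y\propto p(y\mid\cdot)\,\mu$ be the posterior. Define

$$I(N)=\sup_{y,\mu}\mathrm{KL}(\mu^y\|\mu),$$

where $\mu$ ranges over tree models on $\mathcal S^n$ in which all but at most $N$ records are constant.

**Theorem 4.6 (The Information Bound).** *If $\theta<1/2$, then under every tree model*

$$\tanh\frac{\mathrm{BDPL}(\mathcal M)}2\le\sqrt3\,\kappa\sum_{r\ge0}(\tau\sqrt d)^r\sqrt{I(3d^r)}.$$

*Proof.* Fix $i$, $K$, $x_K$, values $a\ne a'$ and an output $y$. It suffices to bound the log-ratio $\ell$ of the two conditional output densities at $y$. Let

$$\mu=\tfrac12\pi(\cdot\mid x_K,X_i=a)+\tfrac12\pi(\cdot\mid x_K,X_i=a'),\qquad \nu=\mu^y.$$

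The measure $\mu$ is a tree model, since it arises from $\pi$ by fixing $X_K$ and reweighting record $i$. By Bayes' rule,

$$\nu(X_i=a)-\tfrac12=\tfrac12\tanh(\ell/2).$$

Let $\mathcal F_r$ be generated by the records at distance at least $r$ from $i$, including those in other trees. Put $\eta_r=\mu(X_i=a\mid\mathcal F_r)$. Then $\eta_0=\mathbf 1\{X_i=a\}$ and $\eta_n=1/2$, so

$$\tfrac12\tanh(\ell/2)=\sum_{r=0}^{n-1}\mathbb E_\nu[\eta_r-\eta_{r+1}]. \tag{3}$$

By the Markov property, $\eta_r$ depends only on the at most $\frac32d^r$ records at distance exactly $r$. Changing one of them, say $v$, changes $\eta_r$ by at most $\tau^r$. To see this, fix the others, root the resulting tree model at $v$, and apply (P) to $i$. Thus $\eta_r$ satisfies the hypothesis of Lemma 4.3 with $\|c\|_2\le\sqrt{3/2}\,(\tau\sqrt d)^r$.

Now fix the records that generate $\mathcal F_{r+1}$, and let $\mu'$ and $\nu'$ be the resulting conditional laws. The law $\mu'$ is a tree model whose number of nonconstant records is at most

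$$1+(d+1)\frac{d^r-1}{d-1}\le3d^r.$$

Moreover, $\nu'=(\mu')^y$ and $\eta_{r+1}=\mathbb E_{\mu'}\eta_r$. Inequality (2) gives

$$\bigl|\mathbb E_\nu[\eta_r-\eta_{r+1}\mid\mathcal F_{r+1}]\bigr|=|\mathbb E_{\nu'}\eta_r-\mathbb E_{\mu'}\eta_r|\le\tfrac{\sqrt3}2\,\kappa(\tau\sqrt d)^r\sqrt{I(3d^r)}.$$

Averaging over $\nu$ and substituting in (3) proves the theorem. $\square$

If $I(N)$ grows linearly, the series converges only for $d\tau<1$. If it grows logarithmically, the series converges whenever $d\tau^2<1$. The following mechanism has logarithmic growth.

**Definition 4.7 (Pareto Mechanism).** Let $p=\log_2(1/\beta)$. The *Pareto mechanism* with parameters $(\alpha,\beta)$ releases $f(x)+Z$, where $Z$ has density

$$\frac p{2\alpha}\Bigl(1+\frac{|z|}\alpha\Bigr)^{-(p+1)}.$$

It is $(\alpha,\beta)$-accurate, because $\Pr[|Z|\ge\alpha]=2^{-p}=\beta$. We analyze $k\ge1$ releases with independent noise, where each query may depend on the earlier answers. Put $q=k(p+1)$, so that $q\asymp kL$.

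**Lemma 4.8.** *If $\theta<1/2$, the $k$ releases together satisfy*

$$I(N)\le2q\ln\bigl(1+\kappa^2qN/\alpha^2\bigr).$$

*Proof.* Fixing the output $y=(y_1,\dots,y_k)$ also fixes the queries $f_1,\dots,f_k$. Let $G=p(y\mid\cdot)$. Since $1+|u+v|\le(1+|u|)(1+|v|)$,

$$|\ln G(x)-\ln G(x')|\le(p+1)\sum_{j=1}^k\ln\Bigl(1+\frac{|f_j(x)-f_j(x')|}\alpha\Bigr). \tag{4}$$

Let $\mu$ be as in Definition 4.5. Put $\nu=\mu^y$, $D=\mathrm{KL}(\nu\|\mu)$ and $s=\kappa^2qN/\alpha^2$. By Jensen's inequality,

$$D=\mathbb E_\nu\ln G-\ln\mathbb E_\mu G\le\mathbb E_\nu\ln G-\mathbb E_\mu\ln G. \tag{5}$$

**Case 1: $s\le1$.** By (4), one record changes $\ln G$ by at most $q/\alpha$. Then (2) and (5) give $D\le\kappa(q/\alpha)\sqrt{ND/2}$. Hence $D\le qs/2\le q\ln(1+s)$.

**Case 2: $s>1$.** Let $X\sim\nu$ and $X'\sim\mu$ be independent. The function $F(x)=\mathbb E|f_j(x)-f_j(X')|$ has sensitivity at most $1$, and $\mathbb E_\mu F\le\sqrt{2\operatorname{Var}_\mu f_j}\le\kappa\sqrt{N/2}$. By (2),

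$$\mathbb E|f_j(X)-f_j(X')|=\mathbb E_\nu F\le\kappa\sqrt{N/2}\,(1+\sqrt D)\le\kappa\sqrt{N(1+D)}.$$

Together with (4), (5) and the concavity of the logarithm, this gives

$$D\le q\ln\bigl(1+\kappa\sqrt{N(1+D)}/\alpha\bigr).$$

Put $u=D/q$. Since $1+D\le q(1+u)$,

$$u\le\ln\bigl(1+\sqrt{s(1+u)}\bigr)\le\ln(1+\sqrt s)+u/2.$$

Therefore $D\le2q\ln(1+\sqrt s)\le2q\ln(1+s)$. $\square$

Substituting Lemma 4.8 into Theorem 4.6 gives an explicit calibration rule.

**Theorem 4.9 (The Pareto Bound).** *If $d\tau^2<1$, then under every tree model the $k$ releases satisfy*

$$\tanh\frac{\mathrm{BDPL}}2\le\kappa\sqrt{6q}\,\sum_{r\ge0}(\tau\sqrt d)^r\sqrt{\ln\bigl(1+3\kappa^2q\,d^r/\alpha^2\bigr)}. \tag{6}$$

The right-hand side does not involve $n$, $m$ or $|\mathcal S|$. It tends to zero as $\alpha\to\infty$, so every privacy level $\varepsilon>0$ is attainable.

### 4.3. Accuracy

**Corollary 4.10.** *Let $\theta<1/2$ and $0<\varepsilon\le1$. The Pareto mechanism answers $k$ adaptive queries, each with $(\alpha,\beta)$-accuracy, and is $\varepsilon$-BDP in total under every tree model, for some*

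$$\alpha\lesssim\begin{cases}kL/\varepsilon,&\theta<0,\\ (kL/\varepsilon)\ln(kL/\varepsilon),&\theta=0,\\ \bigl((kL)^{1-\theta}/\varepsilon\bigr)^{1/(1-2\theta)},&0<\theta<1/2.\end{cases}$$

*Proof.* Put $s=3\kappa^2q/\alpha^2$ and $u_r=sd^r$. Since $\tau\sqrt d=d^{\theta-1/2}$, the series in (6) equals

$$s^{1/2-\theta}\sum_{r\ge0}u_r^{\theta-1/2}\sqrt{\ln(1+u_r)}.$$

Each term of the last sum is at most $u_r^\theta$. The terms with $u_r>1$ add up to $O(1)$, because $u_r$ is geometric and $\theta<1/2$. In the three cases, the sum is therefore $O(s^\theta)$, $O(\ln(e+1/s))$ and $O(1)$. Up to a constant, the right-hand side of (6) is at most

$$\frac q\alpha,\qquad\frac q\alpha\ln(e+\alpha),\qquad\frac{q^{1-\theta}}{\alpha^{1-2\theta}},$$

respectively. With a sufficiently large constant, the stated values of $\alpha$ make it at most $\varepsilon/3\le\tanh(\varepsilon/2)$. $\square$

## 5. Limits of Arbitrary Mechanisms

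The lower bounds use a single family of models. The *block* $B_r$ is the complete $d$-ary tree of depth $r$, so $d^r\le|B_r|\le2d^r$. Its records take the values $\pm\frac12$, and the root is uniform. Each child copies its parent with probability $\tau$ and is otherwise drawn uniformly. The transition probabilities are $(1\pm\tau)/2$, and their ratio is $\gamma$.

Let $S$ be the sum of the records, which is a count up to an additive constant. Write $\mathbb E_\pm$ for expectation given the sign of the root, and define

$$\chi_r=\sum_{j=0}^r(d\tau)^j,\qquad V_r=\sum_{j=0}^rd^j\chi_{r-j}^2,\qquad M_\pm=\mathbb E_\pm e^{tS}.$$

For $\theta>0$, we have

$$\chi_r\asymp d^{\theta r},\qquad V_r/\chi_r^2\asymp\sum_{j=0}^rd^{(1-2\theta)j}. \tag{7}$$

**Lemma 5.1.** *Let $\theta>0$ and $t>0$. There are constants $c_0\in(0,1]$ and $C_0$ such that the following hold for all $r$.*

1. *$1\le M_+\le\exp(t\chi_r/2+t^2V_r/8)$.*
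2. *$\ln(M_+/M_-)\ge\frac12\min\{t\chi_r,c_0\}$.*
3. *The two conditional laws of $S$ have a coupling with $S_+\ge S_-$ and $\mathbb E(S_+-S_-)^2\le C_0^2\chi_r^2$.*

*Proof.* Part 1 follows from $\mathbb E_+S=\chi_r/2$, Jensen's inequality and (1).

For part 2, let $H_j=\ln(M_+/M_-)$ on $B_j$. Conditioning on the children of the root gives

$$H_0=t,\qquad H_{j+1}=t+d\psi(H_j),\qquad\psi(h)=2\operatorname{artanh}\bigl(\tau\tanh(h/2)\bigr).$$

As $\psi$ is increasing, $H_r$ increases with $t$, so we may assume $t\chi_r\le c_0$. For $h\ge0$ we have $\tau h(1-h^2/12)\le\psi(h)\le\tau h$. Using $\chi_{j+1}=1+d\tau\chi_j$, induction gives

$$t\chi_j\Bigl(1-\frac{t^2}{12}\sum_{l<j}\chi_l^2\Bigr)\le H_j\le t\chi_j\qquad(j\le r).$$

Since $\sum_{l<r}\chi_l^2\lesssim\chi_r^2$, the bracket is at least $1/2$ when $c_0$ is small enough.

For part 3, use the same copying decisions and fresh draws for both root values. Then $S_+-S_-=\sum_{j\le r}\Gamma_j$, where $\Gamma_j$ counts the vertices at depth $j$ joined to the root by copying edges. Grouping pairs of such vertices by the depth $l$ of their last common ancestor gives

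$$\mathbb E\Gamma_j^2\le\sum_{l=0}^j(d\tau)^{2j-l}\le C_0^2(d\tau)^{2j},\qquad C_0^2=\frac{d\tau}{d\tau-1}.$$

Minkowski's inequality finishes the proof. $\square$

### 5.1. Reduction to Additive Noise

Define the minimax error

$$\alpha^*(m,\varepsilon,\beta)=\sup_{\pi\in\mathcal T_m,\ f}\ \inf\{\alpha:\text{some mechanism is }\varepsilon\text{-BDP under }\pi\text{ and }(\alpha,\beta)\text{-accurate for }f\}.$$

Here the mechanism may depend on $\pi$ and $f$, and its error may depend on the data. It could, for instance, try to cancel the influence of a root on its block. The next lemma shows that it cannot do so for many blocks at once.

**Lemma 5.2.** *Let $\alpha>\alpha^*(m,\varepsilon,\beta)$ and $|B_r|\le m$, and let $\mathcal G$ be a finite set of queries on $B_r$. There is a probability measure $\rho$ on $[-\infty,\infty]$ with $\rho([-\alpha,\alpha])\ge1-\beta$ such that*

$$\int\mathbb E_+\varphi(z+g)\,d\rho(z)\le e^\varepsilon\int\mathbb E_-\varphi(z+g)\,d\rho(z) \tag{8}$$

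*for every $g\in\mathcal G$ and every continuous $\varphi:[-\infty,\infty]\to[0,\infty)$.*

*Proof.* Build a database with $N$ independent blocks for each $g\in\mathcal G$. Let $f$ be the sum, over all blocks, of the query assigned to that block. Take an $\varepsilon$-BDP mechanism that is $(\alpha,\beta)$-accurate for $f$, and let $\rho_N$ be the law of $Z=Y-f(X)$. By compactness, a subsequence of $\rho_N$ converges weakly to some $\rho$. As $[-\alpha,\alpha]$ is closed, $\rho([-\alpha,\alpha])\ge1-\beta$.

Fix $g$, and let $X^1,\dots,X^N$ be its blocks. An adversary who knows every block except $X^j$ can compute $Z+g(X^j)$ from $Y$. The root of $X^j$ is uniform and independent of the known blocks. Applying BDP and averaging over those blocks gives

$$\mathbb E\bigl[\varphi(Z+g(X^j));\ \text{root of }X^j\text{ is }+\bigr]\le e^\varepsilon\,\mathbb E\bigl[\varphi(Z+g(X^j));\ \text{root of }X^j\text{ is }-\bigr].$$

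Average this over $j$. The left side becomes $\sum_x\mathbb E[\varphi(Z+g(x))\hat\pi_N(x)]$, where $x$ ranges over block configurations with positive root and $\hat\pi_N$ is the empirical distribution of $X^1,\dots,X^N$. The right side has the same form with negative roots. Each $\hat\pi_N(x)$ converges in $L^1$ to the probability of $x$, and $\varphi$ is bounded. Passing to the limit along the subsequence gives (8). $\square$

Below, $\varphi_0$ denotes the function that equals $1$ on $[-\alpha,\alpha]$, vanishes outside $(-\alpha-1,\alpha+1)$, and is linear in between.

### 5.2. Counting Queries

**Proposition 5.3.** *There are constants $\varepsilon_0,c_1>0$ such that the following hold for $\varepsilon\le\varepsilon_0$.*

1. *$\alpha^*(m,\varepsilon,\beta)\ge L/(4\varepsilon)$.*
2. *If $\theta>0$, $|B_r|\le m$ and $\varepsilon^2V_r\le c_1L\chi_r^2$, then $\alpha^*(m,\varepsilon,\beta)\ge L\chi_r/(100\varepsilon)$.*

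*Proof.* Let $\alpha>\alpha^*$, and apply Lemma 5.2 with $\mathcal G=\{S\}$.

For part 1, take $r=0$ and $j=\lceil2\alpha+1\rceil$. Applying (8) to $j$ successive translates of $\varphi_0$ gives

$$1-\beta\le\int\varphi_0(z)\,d\rho\le e^{j\varepsilon}\int\varphi_0(z-j)\,d\rho\le e^{j\varepsilon}\beta.$$

Thus $(2\alpha+2)\varepsilon\ge3L/4$, which implies $\alpha\ge L/(4\varepsilon)$ for $\varepsilon\le1/8$.

For part 2, write $\chi=\chi_r$ and $t=25\varepsilon/\chi$. Choose $\varepsilon_0$ so that $t\chi\le\min\{c_0,1/8\}$. Choose a constant $\lambda\ge4$ with $C_0e^{-\lambda/16}\le1/8$. Finally, choose $c_1$ so that the hypothesis implies $t^2V_r\le L/(2\lambda)$.

On the event $tS>L/2$ we have $e^{2tS}\le e^{\lambda tS-\lambda L/4}$. Lemma 5.1(1), applied at $\lambda t$, gives

$$\mathbb E_+[e^{2tS};\,tS>L/2]\le\exp\Bigl(\frac{\lambda L}{16}+\frac{\lambda L}{16}-\frac{\lambda L}4\Bigr)\le e^{-\lambda/8}.$$

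Under the coupling of Lemma 5.1(3), $e^{tS_+}-e^{tS_-}\le t(S_+-S_-)e^{tS_+}$. By Cauchy–Schwarz,

$$\mathbb E[e^{tS_+}-e^{tS_-};\,tS_+>L/2]\le tC_0\chi e^{-\lambda/16}\le t\chi/8.$$

Lemma 5.1(2) gives $M_+-M_-\ge M_+(1-e^{-t\chi/2})\ge M_+t\chi/4$. Since $M_+\ge1$, we obtain

$$\mathbb E[e^{tS_+}-e^{tS_-};\,tS_+\le L/2]\ge M_+t\chi/8=\tfrac{25}8\varepsilon M_+. \tag{9}$$

Suppose now that $t\alpha\le L/4$. Define

$$\varphi(y)=e^{\min\{ty,\,3L/4\}},\qquad W_\pm(z)=\mathbb E_\pm\varphi(z+S),\qquad J=M_+\int_{[-\alpha,\alpha]}e^{tz}\,d\rho.$$

Since $\varphi$ is nondecreasing, $\varphi(z+S_+)\ge\varphi(z+S_-)$ for every $z$. If $|z|\le\alpha$ and $tS_+\le L/2$, the truncation in $\varphi$ affects neither value. Hence (9) yields

$$\int(W_+-W_-)\,d\rho\ge\tfrac{25}8\varepsilon J.$$

On the other hand, $J\ge\frac34e^{-L/4}$, and so

$$\int W_+\,d\rho\le J+\beta e^{3L/4}=J+e^{-L/4}\le3J.$$

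By (8), $\int(W_+-W_-)\,d\rho\le(1-e^{-\varepsilon})\int W_+\,d\rho\le3\varepsilon J$. This is a contradiction. Therefore $\alpha>L/(4t)=L\chi/(100\varepsilon)$. $\square$

### 5.3. The Critical Case

At $\theta=1/2$, Proposition 5.3 applies only to depths $r\lesssim L/\varepsilon^2$, so it does not force the error to grow with $m$. We obtain growth from clipped counts, with the clipping width chosen where the noise has little mass.

**Proposition 5.4.** *If $\theta=1/2$ and $\varepsilon\le\varepsilon_0$, then $\alpha^*(m,\varepsilon,\beta)\gtrsim\varepsilon^2m^{1/2-C\varepsilon^2}$.*

*Proof.* Let $\alpha>\alpha^*$. By Proposition 5.3(1), $\alpha\ge1$. Take the largest $r$ with $|B_r|\le m$, and put

$$\chi=\chi_r\asymp\sqrt m,\qquad t=8\varepsilon/\chi,\qquad Q=\varepsilon^{-1}\mathbb E_+e^{2tS}.$$

We may assume $8\varepsilon\le c_0$. By (7), $V_r\lesssim(r+1)\chi^2$. Lemma 5.1 and the definition of $Q$ give

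$$M_-\le e^{-4\varepsilon}M_+,\qquad Q\lesssim\varepsilon^{-1}m^{C\varepsilon^2},\qquad\mathbb E_+[e^{tS};\,e^{tS}>Q]\le\varepsilon. \tag{10}$$

The values of $S$ lie in $\Lambda=|B_r|/2+\mathbb Z$. For $T\in\Lambda$ and integers $1\le h\le\chi$, let

$$g_{T,h}=\min\{(S-T)^+,h\}.$$

These are queries, and only finitely many of them are distinct. Let $\rho$ be the measure that Lemma 5.2 gives for this set.

For every $z$ we have $\sum_{h\in\mathbb Z}\varphi_0(z-h)\le2\alpha+3\le5\alpha$. So there is an integer $h\in[1,\chi]$ with $\int\varphi_0(z-h)\,d\rho\le10\alpha/\chi$. Fix this $h$, and define $\omega(u)=\int\varphi_0(z+u-h)\,d\rho(z)$. Then

$$\omega(0)\le10\alpha/\chi,\qquad\omega(h)\ge3/4,\qquad\mathbb E_+\omega(g_{T,h})\le e^\varepsilon\,\mathbb E_-\omega(g_{T,h})\quad(T\in\Lambda).$$

We combine these inequalities with exponential weights. For $s\in\Lambda$, put

$$\Phi(s)=(1-e^{-t})\sum_{T\in\Lambda:\ e^{tT}\le Q}e^{tT}\,\omega\bigl(\min\{(s-T)^+,h\}\bigr),$$

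so that $\mathbb E_+\Phi(S)\le e^\varepsilon\mathbb E_-\Phi(S)$. Since $th\le1$,

$$\zeta:=(1-e^{-t})\sum_{j\ge0}e^{-tj}\omega(\min\{j,h\})\ge e^{-th}\omega(h)\ge\tfrac14.$$

The terms of $\Phi(s)$ with $T\le s$ contribute at most $\zeta e^{ts}$, with equality if $e^{ts}\le Q$. The terms with $T>s$ contribute at most $Q\omega(0)$. Therefore

$$\zeta e^{ts}\mathbf 1\{e^{ts}\le Q\}\le\Phi(s)\le\zeta e^{ts}+Q\omega(0).$$

Taking expectations, and using (10) and $M_+\ge1$, we get

$$\zeta(1-\varepsilon)M_+\le e^\varepsilon\bigl(\zeta e^{-4\varepsilon}M_++Q\omega(0)\bigr).$$

For $\varepsilon\le1/8$ we have $e^{-\varepsilon}(1-\varepsilon)-e^{-4\varepsilon}\ge2\varepsilon-8\varepsilon^2\ge\varepsilon$. It follows that $Q\omega(0)\ge\varepsilon/4$, and hence $\alpha\ge\varepsilon\chi/(40Q)$. The bound on $Q$ in (10) completes the proof. $\square$

## 6. Optimal Accuracy

**Theorem 6.1 (The Kesten–Stigum Threshold for BDP).** *Fix $d\ge2$ and $\gamma>1$. There is $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $0<\beta\le1/4$,*

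$$\sup_m\alpha^*(m,\varepsilon,\beta)<\infty\quad\text{if and only if}\quad d\tau^2<1.$$

*More precisely, for every $m\ge1$,*

$$\alpha^*(m,\varepsilon,\beta)\asymp\frac L\varepsilon\cdot\begin{cases}1,&\theta<0,\\ \min\bigl\{m,\ (L/\varepsilon^2)^{1/(1-2\theta)}\bigr\}^{\theta},&0<\theta<1/2,\\ m^\theta,&\theta>1/2.\end{cases}$$

*In the two critical cases,*

$$\frac L\varepsilon\lesssim\alpha^*\lesssim\frac L\varepsilon\ln\frac L\varepsilon\quad(\theta=0),\qquad\qquad\varepsilon^2m^{1/2-C\varepsilon^2}\lesssim\alpha^*\lesssim\frac L\varepsilon\sqrt m\quad(\theta=1/2).$$

*Proof.* For the upper bounds, take the better of the Laplace mechanism calibrated by Proposition 4.4 and, when $\theta<1/2$, the Pareto mechanism of Corollary 4.10 with $k=1$. In the middle regime we use the identity

$$(L/\varepsilon)\,(L/\varepsilon^2)^{\theta/(1-2\theta)}=(L^{1-\theta}/\varepsilon)^{1/(1-2\theta)}.$$

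The lower bounds for $\theta\le0$ and $\theta=1/2$ are Propositions 5.3(1) and 5.4. In the other cases, apply Proposition 5.3(2) with the largest $r$ that satisfies its hypotheses. The value $r=0$ satisfies them when $\varepsilon_0$ is small.

If $\theta>1/2$, then $V_r\lesssim\chi_r^2$ by (7). For small $\varepsilon_0$, only the constraint $|B_r|\le m$ remains, so $d^r\asymp m$. If $0<\theta<1/2$, then $V_r/\chi_r^2\asymp d^{(1-2\theta)r}$, so $d^r\asymp\min\{m,(L/\varepsilon^2)^{1/(1-2\theta)}\}$. In both cases, $\chi_r\asymp d^{\theta r}$ gives the claim. $\square$

Except at $\theta=1/2$, the lower bounds use only counting queries on binary data. They hold even if the mechanism knows $\pi$, whereas each upper bound protects all of $\mathcal T_m$ at once.

### 6.1. Comparison with the State of the Art

The Laplace column of Table 1 cannot be improved by a sharper analysis.

**Proposition 6.2 (cf. [8]).** *Let $\theta>0$ and $\varepsilon<c_0/2$. There is a model in $\mathcal T_m$ under which a count with Laplace noise of scale $1/t$ is $\varepsilon$-BDP only if $t\lesssim\varepsilon m^{-\theta}$. Its error is then $\gtrsim m^\theta L/\varepsilon$.*

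*Proof.* Take the largest block with $|B_r|\le m$. Let the target be its root, and let $K=\varnothing$. Given the data, the event $Y\ge|B_r|/2$ has probability proportional to $e^{tS}$. By Lemma 5.1(2),

$$\varepsilon\ge\ln(M_+/M_-)\ge\tfrac12\min\{t\chi_r,c_0\}.$$

Hence $t\le2\varepsilon/\chi_r$. $\square$

This applies to every method that calibrates Laplace noise, including those of [5, 11, 16, 17, 18], whenever it is used to guarantee BDP on these models. It also shows that any conversion based on the DP parameter alone, as in [1, 8, 11], must require $t\lesssim\varepsilon m^{-\theta}$. In terms of $\gamma$, the Pareto mechanism removes this dependence on $m$ exactly in the range

$$\frac{d+1}{d-1}<\gamma<\frac{\sqrt d+1}{\sqrt d-1}.$$

Heavy tails are necessary in this range. As $m\to\infty$, the optimal error grows like $L^{(1-\theta)/(1-2\theta)}$, which is superlinear in $L$. Thus, for $\varepsilon\le\varepsilon_0$, no fixed additive noise with an exponential tail gives $\varepsilon$-BDP for all $m$.

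**Example 6.3.** Consider a binary trait on a binary tree, where a child agrees with its parent with probability $\gamma/(\gamma+1)$. For small $\varepsilon$, the Laplace error is polynomial in $m$ once this probability exceeds $0.75$. The Pareto error stays bounded as long as it is below $(2+\sqrt2)/4\approx0.854$. At probability $0.8$ we have $\gamma=4$ and $\theta\approx0.263$. For fixed $\beta$, the best Laplace error then has order about $m^{0.263}/\varepsilon$, and the Pareto error has order about $\varepsilon^{-2.11}$.

## 7. Conclusion

Branching Markov data has two thresholds for BDP. Recalibrated Laplace noise loses accuracy polynomially in the number of correlated records beyond $d\tau=1$. The privacy notion itself forces such a loss only from $d\tau^2=1$ onwards. Between the two, Pareto noise attains the optimal error for large trees, with pure BDP and no restriction on which records the adversary knows.

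Our comparison is asymptotic in $m$. We have not optimized the constants in (6), and Laplace noise can be preferable for small trees. The exact rates in the two critical cases remain open, as does the optimal dependence on the number of queries.
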